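# A short proof of asymptotic exactness for IRF MixFlows

Claude

*Autonomous unpublished manuscript*

## Abstract

Variational flows built from iterated random functions (IRF MixFlows) converge to their target in total variation whenever the underlying Markov kernel is irreducible. The existing proof, due to Xu and Campbell, rests on the convergence theory of periodic and aperiodic Markov chains on general state spaces. We give a short proof that needs no Markov chain limit theorem and no ergodic theorem. A martingale estimate shows that the flow density is asymptotically constant along an independent run of the chain, and the definition of irreducibility then makes it asymptotically constant almost everywhere. The argument keeps the original assumptions and strengthens convergence in probability to almost sure convergence.

## 1 Introduction

Variational inference approximates a target distribution $\pi$ by a distribution that is easy to sample and whose density can be evaluated. For most variational families, the available guarantees concern an optimal member that optimization may never find. MixFlows [1] avoid this problem by averaging the pushforwards of a reference distribution along the iterates of one ergodic, measure-preserving map. The average converges to $\pi$ however the map is tuned, but ergodicity of a given map is hard to verify.

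Xu and Campbell [2] replaced the single map by an *iterated random function* (IRF) system [3], which they construct from an involutive Markov chain Monte Carlo (MCMC) kernel. Their central convergence result [2, Theorem 4.2] states that the resulting *IRF MixFlow* converges to $\pi$ in total variation, in probability, as soon as the induced kernel is irreducible. The other flows in [2] are handled quickly, by classical ergodic theorems or a bias–variance decomposition. This one is harder, because its density composes the random maps in the order opposite to that of the random ergodic theorem [4].

The proof in [2, Appendix D.3], the only one we know of, has two stages. The first invokes total variation convergence for irreducible chains, in both its aperiodic and periodic forms [5, Theorem 4 and Corollary 6], and splits time into periods to show that a sequence of Cesàro mixing coefficients vanishes. The second expands the $L^2$ error of a truncated density into covariances, bounds them by these coefficients, and tunes the truncation level to the flow length. The cited theorems carry much of the difficulty, since they are proved using small sets, coupling and cyclic decomposition. More direct routes to Markov chain convergence exist [6, 7], but they start from hypotheses on transition densities or Lebesgue decompositions instead of irreducibility alone.

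In this work, we show that the convergence of the chain is not needed at all. Our contributions are the following:

1. We prove [2, Theorem 4.2] using only the orthogonality of martingale differences, Fubini's theorem and dominated convergence. Irreducibility is used once, directly through its definition.
2. The same proof gives almost sure convergence in total variation, and pointwise convergence of the density when $q_0/\pi$ is bounded.
3. Separately, we show by example that irreducibility cannot be replaced by ergodicity of the IRF.

## 2 Background

Let $\pi$ be a probability distribution on an arbitrary measurable space $(\mathcal X,\mathcal B)$. We write $fq$ for the pushforward of a distribution $q$ under a map $f$, $\|\cdot\|_1$ for the norm of $L^1(\pi)$, and $\mathrm{TV}(q,\pi)=\sup_{B\in\mathcal B}|q(B)-\pi(B)|$.

### 2.1 Iterated random functions

An IRF consists of maps $f_\theta:\mathcal X\to\mathcal X$, $\theta\in\Theta$, and a distribution $\mu$ on $\Theta$. Applying a map with $\theta\sim\mu$ is one step of the Markov kernel

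$$P(x,B):=\int_\Theta \mathbf 1_B(f_\theta(x))\,\mu(\mathrm d\theta).$$

We work under the hypothesis of [2, Assumption 2.2].

**Assumption 2.1.** The map $f_\theta$ is a $\pi$-measure-preserving bijection for $\mu$-almost every $\theta$, and $P$ is $\pi$-irreducible. That is, for each $x\in\mathcal X$ and each $B\in\mathcal B$ with $\pi(B)>0$, there is a $k\ge1$ with $P^k(x,B)>0$.

We discard the exceptional null set of parameters. As is implicit in [2], $f_\theta(x)$ and $f_\theta^{-1}(x)$ are jointly measurable in $(\theta,x)$. Each $f_\theta^{-1}$ then preserves $\pi$ as well. For bounded measurable $h$, define

$$Rh(x):=\int_\Theta h(f_\theta^{-1}(x))\,\mu(\mathrm d\theta).$$

### 2.2 IRF MixFlows

Let $(\theta_t)_{t\ge1}$ be an i.i.d. *stream* drawn from $\mu$, with joint law $\mathbb P$, and put $F_t:=f_{\theta_t}\circ\cdots\circ f_{\theta_1}$. The IRF MixFlow of length $T$ with reference distribution $q_0\ll\pi$ is

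$$\overrightarrow{q_T}:=\frac1T\sum_{t=1}^T F_tq_0 .$$

Let $r:=\mathrm dq_0/\mathrm d\pi$. Since $F_t$ preserves $\pi$, for every $B\in\mathcal B$,

$$F_tq_0(B)=\int(\mathbf 1_B\circ F_t)\,r\,\mathrm d\pi=\int_B r\circ F_t^{-1}\,\mathrm d\pi .$$

Therefore

$$\frac{\mathrm d\overrightarrow{q_T}}{\mathrm d\pi}=A_Tr,\qquad\text{where}\qquad A_Tu:=\frac1T\sum_{t=1}^T u\circ F_t^{-1}. \tag{1}$$

For every stream, $A_T$ is linear, preserves nonnegativity, and satisfies $\int A_Tu\,\mathrm d\pi=\int u\,\mathrm d\pi$.

## 3 Asymptotic exactness of IRF MixFlows

This section states the results and explains the argument. Complete proofs are in Appendix A.

### 3.1 Almost sure convergence

The obstacle is that the points $F_t^{-1}(x)=f_{\theta_1}^{-1}\circ\cdots\circ f_{\theta_t}^{-1}(x)$ in (1) do not in general form a Markov chain. The *functions* $u\circ F_t^{-1}$, however, do evolve in a Markovian way: each is the previous one composed with a fresh random map. A martingale estimate then shows that $h_T:=A_Tu$ is nearly fixed by $R$ when $u$ is bounded.

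Such a function barely changes during one step of an independent stationary chain with kernel $P$. Consequently, that chain never leaves its initial class under the equivalence relation

$$x\sim y\quad\Longleftrightarrow\quad h_T(x)-h_T(y)\to0 .$$

An irreducible chain can only be confined to a set of full $\pi$-measure, so $h_T$ is asymptotically constant. This leads to the following theorem, which contains [2, Theorem 4.2].

**Theorem 3.1.** *Let Assumption 2.1 hold and let $q_0\ll\pi$. Then, as $T\to\infty$,*

$$\mathrm{TV}(\overrightarrow{q_T},\pi)\longrightarrow0$$

*$\mathbb P$-almost surely, and hence also in probability and in expectation. If $r$ is bounded, then for $\mathbb P$-almost every stream we also have $A_Tr(x)\to1$ for $\pi$-almost every $x$.*

Almost sure convergence suits the way the flow is used, since a single stream is drawn once and then frozen.

### 3.2 Discussion

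**Relation to earlier arguments.** The density formula (1), the conditional expectation identity in Step 1 of the proof, and the reduction to bounded functions by truncation all appear in [2]. Using martingale differences to show that an empirical average is nearly invariant is an idea of Breiman [8]; see also Furstenberg and Kifer [9]. We apply it to the chain of functions $u\circ F_t^{-1}$.

Identity (3) below is the standard formula for a Dirichlet form. The principle that a bounded function with small Dirichlet form is nearly constant is quantified by weak Poincaré inequalities, which Andrieu, Lee, Power and Wang [10] relate to irreducibility. The confinement argument above lets us do without such an inequality. Passing to a polynomial subsequence and interpolating is the classical device from Rajchman's proof of the strong law of large numbers.

**What is no longer needed.** The proof involves no period, mixing coefficient or covariance expansion, and its truncation level does not depend on $T$. It also does not need $\mathcal B$ to be countably generated, which is a hypothesis of [5, Theorem 4].

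**Can irreducibility be relaxed?** Call the IRF *ergodic* if $\pi(B)\in\{0,1\}$ whenever $\pi(B\,\triangle\, f_\theta^{-1}B)=0$ for $\mu$-almost every $\theta$. This condition suffices for the random ergodic theorem [4], so one might hope to deduce Theorem 3.1 from it. The next result, which is not used in the proof of Theorem 3.1, rules this out.

**Proposition 3.2.** *There exist an ergodic IRF of $\pi$-measure-preserving bijections and a reference distribution with $r\le2$ such that $\mathrm{TV}(\overrightarrow{q_T},\pi)$ does not converge to $0$ in probability.*

## 4 Conclusion

We derived the asymptotic exactness of IRF MixFlows from one martingale estimate and the definition of irreducibility, and obtained almost sure convergence at no extra cost. Like the original theorem, our result gives no rate. A natural next step is to combine the bound (4) below with weak Poincaré inequalities for specific involutive kernels.

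## References

[1] Z. Xu, N. Chen, and T. Campbell. MixFlows: principled variational inference via mixed flows. In *International Conference on Machine Learning*, 2023.

[2] Z. Xu and T. Campbell. Asymptotically exact variational flows via involutive MCMC kernels. In *Advances in Neural Information Processing Systems*, 2025. arXiv:2506.02162.

[3] P. Diaconis and D. Freedman. Iterated random functions. *SIAM Review*, 41:45–76, 1999.

[4] S. Kakutani. Random ergodic theorems and Markoff processes with a stable distribution. In *Proceedings of the Second Berkeley Symposium on Mathematical Statistics and Probability*, 1951.

[5] G. Roberts and J. Rosenthal. General state space Markov chains and MCMC algorithms. *Probability Surveys*, 1:20–71, 2004.

[6] S. Asmussen and P. Glynn. A new proof of convergence of MCMC via the ergodic theorem. *Statistics and Probability Letters*, 81:1482–1485, 2011.

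[7] P. Forré. A direct route to Markov chain convergence via asymptotic equivalence with the target. arXiv:2608.03353, 2026.

[8] L. Breiman. The strong law of large numbers for a class of Markov chains. *Annals of Mathematical Statistics*, 31:801–803, 1960.

[9] H. Furstenberg and Y. Kifer. Random matrix products and measures on projective spaces. *Israel Journal of Mathematics*, 46:12–32, 1983.

[10] C. Andrieu, A. Lee, S. Power, and A. Q. Wang. Weak Poincaré inequalities for Markov chains: theory and applications. arXiv:2312.11689, 2023.

## A Proofs

### A.1 Convergence of the IRF MixFlow

We first treat bounded functions, and then obtain Theorem 3.1 by truncation.

**Proposition A.1.** *Let Assumption 2.1 hold and let $u:\mathcal X\to[0,1]$ be measurable. For $\mathbb P$-almost every stream, $A_Tu\to\int u\,\mathrm d\pi$ $\pi$-almost everywhere.*

*Proof of Proposition A.1.* Write $v_t:=u\circ F_t^{-1}$ and $h_T:=A_Tu$. These functions take values in $[0,1]$.

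**Step 1: $h_T$ is nearly fixed by $R$.** Fix $x\in\mathcal X$. Since $v_{t+1}=v_t\circ f_{\theta_{t+1}}^{-1}$, we have

$$\mathbb E[v_{t+1}(x)\mid\theta_1,\dots,\theta_t]=Rv_t(x).$$

Thus the variables $v_{t+1}(x)-Rv_t(x)$ are martingale differences bounded by $1$. They are orthogonal, so the sum of the first $T$ has second moment at most $T$. The identity

$$T(h_T-Rh_T)=\sum_{t=1}^T(v_{t+1}-Rv_t)+v_1-v_{T+1}$$

now gives

$$\mathbb E\,|h_T(x)-Rh_T(x)|\le\frac{\sqrt T+1}{T}\le\frac2{\sqrt T}. \tag{2}$$

**Step 2: $h_T$ is asymptotically constant along an independent chain.** Let $X_0\sim\pi$, and let $X_{k+1}:=f_{\eta_{k+1}}(X_k)$, where $(\eta_k)$ is a second i.i.d. stream from $\mu$. Take $X_0$, $(\eta_k)$ and $(\theta_t)$ independent. Then $(X_k)$ is a Markov chain with kernel $P$, and each $X_k$ has law $\pi$. For any fixed bounded measurable $h$, expanding the square and using measure preservation gives

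$$\mathbb E\big[(h(X_{k+1})-h(X_k))^2\big]=\iint(h\circ f_\eta-h)^2\,\mathrm d\pi\,\mu(\mathrm d\eta)=2\int h\,(h-Rh)\,\mathrm d\pi. \tag{3}$$

Apply (3) to $h_T$ conditionally on $(\theta_t)$. By (2) and $0\le h_T\le1$,

$$\mathbb E\big[(h_T(X_{k+1})-h_T(X_k))^2\big]\le\frac4{\sqrt T}. \tag{4}$$

This bound is summable along $T=n^3$, so $h_{n^3}(X_{k+1})-h_{n^3}(X_k)\to0$ almost surely. For $n^3\le T<(n+1)^3$, the averages $h_T$ and $h_{n^3}$ differ everywhere by at most $1-n^3/T$, which tends to $0$. Hence the limit holds along all $T$. Summing over consecutive steps, we find that almost surely

$$h_T(X_k)-h_T(X_0)\longrightarrow0\qquad\text{for every }k\ge1. \tag{5}$$

**Step 3: irreducibility.** By Fubini's theorem, for $\mathbb P$-almost every stream $(\theta_t)$ there is a point $x$ such that (5) holds almost surely for the chain started at $X_0=x$. Fix such a stream and point, and consider the measurable set

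$$C:=\{y\in\mathcal X:\ h_T(y)-h_T(x)\to0\}.$$

By (5), $P^k(x,\mathcal X\setminus C)=0$ for every $k\ge1$. Irreducibility therefore gives $\pi(C)=1$. By dominated convergence,

$$\int u\,\mathrm d\pi-h_T(x)=\int\big(h_T(y)-h_T(x)\big)\,\pi(\mathrm dy)\longrightarrow0 .$$

Hence $h_T(y)\to\int u\,\mathrm d\pi$ for every $y\in C$. ∎

*Proof of Theorem 3.1.* For $b\in\mathbb N$, let $r_b:=\min(r,b)$ and $c_b:=\int r_b\,\mathrm d\pi$. Apply Proposition A.1 to each $r_b/b$. By dominated convergence, almost surely $\|A_Tr_b-c_b\|_1\to0$ for all $b$. Since $r-r_b\ge0$, we have $\|A_T(r-r_b)\|_1=1-c_b$. By (1) and the triangle inequality,

$$\mathrm{TV}(\overrightarrow{q_T},\pi)=\tfrac12\|A_Tr-1\|_1\le\tfrac12\|A_Tr_b-c_b\|_1+(1-c_b).$$

Let $T\to\infty$ and then $b\to\infty$. As $c_b\to1$, this proves almost sure convergence. Convergence in probability and in expectation follow because $\mathrm{TV}\le1$. If $r\le b$, the pointwise claim is Proposition A.1 applied to $r/b$. ∎

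### A.2 Proof of Proposition 3.2

Let $W$ be the set of finite binary words, including the empty word $\varnothing$. Let $\pi$ be the uniform product distribution on $\mathcal X=\{-1,1\}^W$. The parameter $\theta=(n,a)$, with $n\ge0$ and $a\in\{0,1\}$, has probability $2^{-n-2}$. Let $\sigma_{n,a}$ be the permutation of $W$ that exchanges every word $w$ of length $n$ with $wa$ and fixes all other words. Then $f_\theta(x):=x\circ\sigma_\theta$ is a $\pi$-measure-preserving involution. Take $r(x):=1+x_\varnothing$.

**Ergodicity.** The composition $\sigma_{0,0}\circ\cdots\circ\sigma_{2m,0}$ appends a $0$ to every word of length at most $2m$. Its $(m+1)$-th power thus moves the set of words of length at most $m$ off itself. So every cylinder set is independent of its image under some composition of the maps $f_\theta$. Approximating an invariant set $B$ by cylinder sets gives $\pi(B)=\pi(B)^2$.

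**Failure of convergence.** Set $Z_0:=\varnothing$ and $Z_t:=\sigma_{\theta_t}(Z_{t-1})$. Then $r(F_t^{-1}(x))=1+x_{Z_t}$. The coordinates are orthonormal and have mean zero under $\pi$, so for every $w\in W$,

$$2\,\mathrm{TV}(\overrightarrow{q_T},\pi)\ \ge\ \int x_w\,\overrightarrow{q_T}(\mathrm dx)\ =\ \frac1T\,\#\{1\le t\le T: Z_t=w\}. \tag{6}$$

From a word of length $n\ge1$, the walk $Z$ gains a letter with probability $2^{-n-1}$, loses one with probability $2^{-n-1}$, and otherwise stays put. From $\varnothing$, it gains a letter with probability $1/2$. Writing $|w|$ for the length of $w$, the conditional expected increment of $2^{|Z_t|}$ is therefore always at least $1/4$.

Let $\tau_n$ be the first time that $|Z_t|=n$, where $n\ge1$. Optional stopping at $\min(\tau_n,t)$, followed by $t\to\infty$, gives $\mathbb E\tau_n\le2^{n+2}$. Hence $\tau_n\le2^{n+3}$ with probability at least $1/2$. Given the past up to $\tau_n$, the walk stays put for the next $2^{n-1}$ steps with probability at least $1-2^{n-1}\cdot2^{-n}=1/2$. Taking $T=2^{n+4}$ and $w=Z_{\tau_n}$ in (6) yields

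$$\mathbb P\Big(\mathrm{TV}(\overrightarrow{q_T},\pi)\ge\tfrac1{64}\Big)\ge\tfrac14\qquad\text{for every }n\ge1. \qquad ∎$$
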